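\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bp}{\bm{p}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\Sys}{\mathsf{S}^{(d)}}
\newcommand{\capacity}{\mathsf{cap}}
\newcommand{\entropy}{\mathsf{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Differential Transcendence of the Capacity of Multidimensional
Count-Constrained ICI-Free Systems with Intermediate Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In every dimension $d\ge2$, and over every alphabet with at least one
intermediate symbol, the count-constrained capacity of ICI-free arrays is
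analytic when high symbols are sufficiently rare. We prove that in this range
it satisfies no algebraic differential equation, either as a function of the
frequency of high symbols alone or as a function of the frequencies of high
and intermediate symbols. The first statement rests on a new $p$-adic
criterion. The criterion also shows that the free energy of the ferromagnetic
Ising model on $\Z^d$, $d\ge2$, is differentially transcendental in the field
at every fixed coupling $J$ for which $e^{4J}$ is not an algebraic integer.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix a dimension $d\ge1$ and an alphabet $\Sigma$ of $q$ symbols. Split
$\Sigma$ into a set $L$ of $a\ge1$ low symbols, a set $H$ of $b\ge1$ high
symbols, and a set $I$ of $q-a-b$ intermediate symbols. We assume throughout
that $I$ is nonempty. An \emph{array} assigns a symbol to each cell of a cube
$\Lambda\subset\Z^d$. It is \emph{ICI-free} (free of inter-cell interference)
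if no three consecutive cells, along any axis, read high--low--high. We write
$\Sys_{q;a,b}$ for the set of ICI-free arrays.

Let $\bp=(p_\sigma)_{\sigma\in\Sigma}$ be a positive probability vector, and
let $\brho=(\rho_L,\rho_I,\rho_H)$ list its total masses on the three classes.
Let $\mathcal N_\Lambda(\bp,\eta)$ be the number of ICI-free arrays on
$\Lambda$ in which the frequency of every symbol $\sigma$ is within $\eta$ of
$p_\sigma$. The \emph{count-constrained capacity} is\footnote{We use natural
logarithms. A change of base affects none of our conclusions.}
\begin{equation}
\label{eq:cap}
\capacity(\Sys_{q;a,b},\bp):=\lim_{\eta\to0^+}\;\limsup_{|\Lambda|\to\infty}
\frac{1}{|\Lambda|}\ln\mathcal N_\Lambda(\bp,\eta).
\end{equation}
When only the total frequency $\rho$ of the high symbols is prescribed, the
corresponding limit is denoted by $\capacity_H(\Sys_{q;a,b},\rho)$.

For $d=1$, these capacities were studied by Qin, Yaakobi, and
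Siegel~\cite{QYS} and by Chee \emph{et al.}~\cite{CCK}. Kashyap, Roth, and
Siegel~\cite{KRS} then used the convex duality of~\cite{MR} to
express~\eqref{eq:cap} through one root of an explicit cubic polynomial. The
cells of a flash memory, however, interfere along more than one
axis~\cite{BS}, so one would like a formula for $d=2$ and $d=3$. Higher
dimension does not by itself rule this out: hard hexagons~\cite{Bax80} and
three-colorings of the square lattice~\cite{Bax70} have been solved exactly
with weights on the symbols.

We say that an analytic function of one or two variables \emph{satisfies an
algebraic differential equation} (ADE) if some nonzero complex polynomial in
the variables, the function, and finitely many of its derivatives vanishes on
a nonempty open set. Otherwise the function is \emph{differentially
transcendental}. In one variable, the functions that satisfy an ADE include
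the algebraic, elementary, hypergeometric, elliptic, and modular functions.
This class is closed under arithmetic operations, composition, inversion, and
integration.

The closest earlier results concern the Ising model. Luo and Tian~\cite{LT1}
used large droplets to show that, for $d\ge2$ and every fixed field outside a
countable set, its free energy satisfies no ADE in the coupling. By Galois
conjugation, they then treated every nonzero field on the square
lattice~\cite{LT2}. The three-dimensional model is studied
in~\cite{LLQS,Mixed}. In~\cite{Mixed}, the partitions at the corners of a
droplet are used to exclude relations among mixed derivatives.

A constrained system has no coupling that can be varied or taken to be
generic. Its alphabet fixes the strength of the interaction at a rational
number, and only the density varies. Moreover, the resulting power series has
a positive radius of convergence for every absolute value of $\Q$. It
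therefore obeys the classical growth bounds for solutions of
ADEs~\cite{Mahler,SS}, and a different obstruction is needed.

We supply one in Theorem~\ref{thm:criterion}, which is a $p$-adic criterion
for differential transcendence. For every $d\ge2$ and all $q>a+b$, and in a
range $0<\rho_H<\delta$ in which the capacities are analytic, we prove the
following in Section~\ref{sec:main}.
\begin{itemize}
\item The function $\rho\mapsto\capacity_H(\Sys_{q;a,b},\rho)$ satisfies no
ADE (Theorem~\ref{thm:single}). This is our main result.
\item As a function of $(\rho_I,\rho_H)$, the capacity~\eqref{eq:cap}
satisfies no partial ADE (Theorem~\ref{thm:full}). Hence it has no finite
formula, even one that uses arbitrary analytic functions of one variable
(Corollary~\ref{cor:formula}).
\end{itemize}
The proof of the second statement follows the strategy of~\cite{LT1,Mixed}.
What it adds is a way of finding droplets in the ICI constraint, and their
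enumeration in every dimension. Section~\ref{sec:discuss} applies the $p$-adic
criterion to the Ising model at a fixed temperature. The case $I=\emptyset$,
which includes binary arrays, is not settled here.

\section{Lattice Gases and Optimization}
\label{sec:gas}

From now on $d\ge2$. Let $A\subset\Z^d$ be finite. A cell $x\notin A$ is a
\emph{victim} of $A$ if $x-e_i$ and $x+e_i$ both lie in $A$ for some standard
unit vector $e_i$. The number $V(A)$ of victims is at most $d|A|$, and a cube
that contains $A$ also contains its victims. Put
\[
Z_\Lambda(s,z):=\sum_{A\subseteq\Lambda}z^{|A|}s^{V(A)}.
\]
Give the symbols weights whose totals on $L$, $I$, and $H$ are $1-s$, $s$, and
$z$, respectively, and weight an array by the product over its cells. Once the
set $A$ of high cells is chosen, each victim must be intermediate, and every
other cell outside $A$ is free to be low or intermediate. Thus
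$Z_\Lambda(s,z)$ is the total weight of the ICI-free arrays on $\Lambda$.

Join two cells if their $\ell_1$-distance is at most $2$, and call a finite
nonempty connected set a \emph{polymer}. Both $|A|$ and $V(A)$ are additive
over the components of $A$. A \emph{cluster} $\Gamma$ is a finite nonempty
multiset of polymers whose union is connected. We use the cluster expansion
theorem~\cite{KP}, \cite[Ch.~5]{FV} in the following form. There is an
$\eta_d>0$ such that, if the polymer weights satisfy
$|w(\gamma)|\le\eta_d^{|\gamma|}$, then
\begin{equation}
\label{eq:cluster}
\ln Z_\Lambda=\sum_{\Gamma\text{ in }\Lambda}\phi(\Gamma)
\prod_{\gamma\in\Gamma}w(\gamma).
\end{equation}
Here $\phi$ is translation invariant, does not depend on the weights, and
equals $1$ on a cluster that consists of one polymer. The absolute values of
the terms, summed over all clusters that cover a given cell, are bounded by a
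constant. In our case $w(\gamma)=z^{|\gamma|}s^{V(\gamma)}$.

\begin{proposition}
\label{prop:pressure}
For every $R>0$ there is a $z_0>0$ such that
$P(s,z):=\lim|\Lambda|^{-1}\ln Z_\Lambda(s,z)$ exists and is analytic for
$|s|<R$ and $|z|<z_0$. It equals the sum of the terms of~\eqref{eq:cluster}
over all translation classes of clusters. Furthermore, $P=z+O(z^2)$, and the
density
\[
g(s,z):=z\,\partial P/\partial z
\]
belongs to $\Z[s][[z]]$.
\end{proposition}

\begin{proof}
Since $|w(\gamma)|\le(|z|\max(1,R)^d)^{|\gamma|}$, everything except the last
assertion follows from~\eqref{eq:cluster} by dominated convergence.

For a cell $x$, the series $Z_\Lambda^{-1}\sum_{A\ni x}z^{|A|}s^{V(A)}$ lies
in $\Z[s][[z]]$, because $Z_\Lambda(s,0)=1$. Give $x$ its own variable $z_x$
and apply $z_x\,\partial/\partial z_x$ to~\eqref{eq:cluster}. This shows that
the same series is the sum~\eqref{eq:cluster}, with each cluster counted once
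for each of its polymers that contains $x$. If $x$ is far enough from the
boundary of $\Lambda$, that sum agrees with $g$ up to any given order in $z$.
\end{proof}

The capacities are Legendre transforms of $P$. We write $\entropy$ for the
entropy of a probability vector, and abbreviate
$C(\rho_I,\rho_H):=\capacity(\Sys_{3;1,1},\brho)$.

\begin{proposition}
\label{prop:dual}
There is a $\delta=\delta(d)>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $s=(q-a-b)/(q-b)$. The function
$\rho\mapsto\capacity_H(\Sys_{q;a,b},\rho)$ is analytic on $(0,\delta)$, and
\begin{equation}
\label{eq:dualH}
\frac{d}{d\rho}\,\capacity_H(\Sys_{q;a,b},\rho)=-\ln\frac{(q-b)z}{b},
\end{equation}
where $z=z(\rho)$ is the inverse of $z\mapsto g(s,z)$ near $0$.
\item[(b)] The function $C$ is analytic on the set $\mathcal U$ of positive
vectors $\brho$ with $\rho_H<\delta$. There are analytic coordinates $(s,z)$
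on $\mathcal U$ in which
\begin{equation}
\label{eq:dual}
\rho_H=g(s,z),\qquad
\frac{\partial C}{\partial\rho_I}=\ln\frac{1-s}{s},\qquad
\frac{\partial C}{\partial\rho_H}=\ln\frac{1-s}{z}.
\end{equation}
For $\brho\in\mathcal U$ we also have\footnote{For $d=1$, this reduction to
three symbols is due to~\cite{KRS}.}
\begin{equation}
\label{eq:reduce}
\capacity(\Sys_{q;a,b},\bp)=C(\rho_I,\rho_H)+\entropy(\bp)-\entropy(\brho).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Take positive symbol weights $w_\sigma$ with class totals $w_L,w_I,w_H$. When
$w_H/(w_L+w_I)$ is small, the total weight of the ICI-free arrays has the
exponential growth rate
\[
\Psi=\ln(w_L+w_I)+P\Bigl(\frac{w_I}{w_L+w_I},\frac{w_H}{w_L+w_I}\Bigr).
\]
This function is differentiable. By Chernoff's bound, for every $\eta>0$,
almost all of the weight is then carried by arrays whose frequencies are
within $\eta$ of $p_\sigma:=w_\sigma\,\partial\Psi/\partial w_\sigma$. Each of
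these arrays has weight
$\exp(|\Lambda|(\sum_\sigma p_\sigma\ln w_\sigma+O(\eta)))$. Hence
\begin{equation}
\label{eq:legendre}
\capacity(\Sys_{q;a,b},\bp)=\Psi-\sum_\sigma p_\sigma\ln w_\sigma.
\end{equation}

For (a), give weight $z/b$ to each high symbol and $1/(q-b)$ to each of the
others. The weight of an array now depends only on its number of high cells.
The same argument gives, for $\rho=g(s,z)$,
\[
\capacity_H(\Sys_{q;a,b},\rho)=P(s,z)+(1-\rho)\ln(q-b)-\rho\ln(z/b).
\]
Since $g=z+O(z^2)$ uniformly for $s\in[0,1]$, we can solve for $z$ when $\rho$
is small. Differentiation yields~\eqref{eq:dualH}.

For (b), take $(w_L,w_I,w_H)=(1-s,s,z)$ and write
$P_s=\partial P/\partial s$. Then
\[
\rho_L=(1-s)(1-g-sP_s),\qquad\rho_I=s\,(1-g+(1-s)P_s),\qquad\rho_H=g.
\]
The map $(s,z)\mapsto(\rho_I,\rho_H)$ fixes the segment $[0,1]\times\{0\}$
pointwise and has Jacobian determinant $1$ on it. It is therefore an analytic
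diffeomorphism between neighborhoods of this segment. For small $\delta$, its
image contains $\mathcal U$, and the three formulas show that the preimage of
$\mathcal U$ has $0<s<1$ and $z>0$. Splitting each class weight in proportion
to $\bp$, we obtain from~\eqref{eq:legendre} both~\eqref{eq:reduce} and
\[
C=P-\rho_L\ln(1-s)-\rho_I\ln s-\rho_H\ln z.
\]
When this is differentiated, the coefficients of $ds$ and $dz$ vanish, which
gives~\eqref{eq:dual}.
\end{proof}

We next locate the highest powers of $s$ in $P$. They come from
\emph{droplets}, in which the high cells fill a large cube of the sublattice
$2\Z^d$. Such configurations have little weight when $0<s<1$, but they
dominate when $s$ is large in a $p$-adic absolute value.

For a finite set $B\subset\Z^d$, let $e(B)$ be the number of pairs of cells of
$B$ at distance $1$, and put $\beta(B):=d|B|-e(B)$. This is the number of
maximal runs of $B$, summed over the $d$ axes. Let $\pi_iB$ be the projection
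of $B$ along axis $i$. The Loomis--Whitney inequality
$|B|^{d-1}\le\prod_i|\pi_iB|$~\cite{LW} and the AM--GM inequality give
\begin{equation}
\label{eq:iso}
\beta(B)\;\ge\;\sum_{i=1}^d|\pi_iB|\;\ge\;d\,|B|^{(d-1)/d}.
\end{equation}
Thus $|B|\le\psi(\beta(B))$, where $\psi(m):=(m/d)^{d/(d-1)}$.

A \emph{down-set} is a finite subset of $\N^d$ that is closed under decreasing
a coordinate. Let $M_d(t)$ be the generating function of down-sets by size,
and define
\[
\kappa(t)=\sum_{j\ge0}\kappa_jt^j:=
\begin{cases}
M_2(t)^4\,\sum_{k\in\Z}t^{k^2}&\text{if }d=2,\\
M_d(t)^{2^d}&\text{if }d\ge3.
\end{cases}
\]
Note that $\kappa_0=1$.

\begin{lemma}
\label{lem:top}
Write $P(s,z)=\sum_{n\ge1}\sum_{m=0}^{dn}c(n,m)\,z^ns^{dn-m}$.
\begin{enumerate}
\item[(a)] If $c(n,m)\ne0$, then $n\le\psi(m)$; that is,
$m\ge d\,n^{(d-1)/d}$.
\item[(b)] For each $j\ge0$ and all sufficiently large integers $\ell$, we
have $c(\ell^d-j,\;d\ell^{d-1})=\kappa_j$.
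\end{enumerate}
\end{lemma}

\begin{proof}
Split each polymer of a cluster along the cosets of $2\Z^d$. Let the nonempty
pieces, taken over all the polymers, be translates of $2B_1,\ldots,2B_k$. Each
victim of a polymer is the midpoint of two cells of one piece, and these cells
correspond to a pair at distance $1$ in some $B_i$. Hence a cluster that
contributes to $c(n,m)$ satisfies
\[
n=\sum_i|B_i|\le\sum_i\psi(\beta(B_i))\qquad\text{and}\qquad
\sum_i\beta(B_i)\le m.
\]
Since $\psi$ is increasing and convex with $\psi(0)=0$, this proves (a). It
also shows that $n\le\psi(m-1)+\psi(1)$ whenever $k\ge2$.

Now let $m=d\ell^{d-1}$ and $n=\ell^d-j=\psi(m)-j$. As
$\psi(m)-\psi(m-1)\to\infty$, only clusters with $k=1$ contribute when $\ell$
is large. Such a cluster is a single polymer, which is a translate of some
$2B$. Distinct pairs at distance $1$ in $B$ give distinct victims, so
$\beta(B)=m$. Conversely, let $B$ be any set with $|B|=n$ and $\beta(B)=m$.
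The bound for $k\ge2$, applied to the nearest-neighbor components of $B$,
shows that there is only one component. So $2B$ is a polymer.

Thus $c(n,m)$ is the number of translation classes of such sets $B$. In
Appendix~\ref{app:cubes} we show that this number is $\kappa_j$.
\end{proof}

\section{Differential Transcendence of the Capacity}
\label{sec:main}

\subsection{The Case of a Single Count}

We begin with the criterion. Its first step is the classical linearization of
an ADE along a solution (see~\cite{Mahler}), which gives an approximate linear
recurrence for the coefficients. That recurrence is $p$-adically almost
periodic in the index. Blocks of coefficients taken from far-apart places can
therefore be moved into one window, where they give more independent solutions
than the recurrence can have.

\begin{theorem}
\label{thm:criterion}
Let $\K$ be a field of characteristic $0$ with a valuation
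$v:\K\to\Z\cup\{\infty\}$, and suppose that $v(p)>0$ for a prime $p$. Let
$\omega(n)=cn^\alpha$, where $c>0$ and $0<\alpha<1$. Let
$f=\sum_{n\ge0}f_nu^n\in\K[[u]]$ satisfy
\[
v(f_n)\ge\omega(n)\quad\text{for all }n,
\]
and call $n$ \emph{tight} if equality holds. Suppose that there is a residue
class $\mathcal R\subseteq\Z$, of some modulus $M\ge1$, with the following
property: for every $x\in\mathcal R$ and every integer $T\ge1$, infinitely
many tight $n$ are congruent to $x$ modulo $p^T$.

Then $f,\theta f,\theta^2f,\ldots$, where $\theta=u\,d/du$, are algebraically
independent over the ring
\[
\mathcal A:=\Bigl\{\sum_h\varphi_hu^h\in\K[[u]]\;:\;
v(\varphi_h)-ch\text{ is bounded below}\Bigr\}\;\supseteq\;\K[u].
\]
\end{theorem}

\begin{proof}
Suppose that $F(f,\theta f,\ldots,\theta^rf)=0$, where
$F\in\mathcal A[Y_0,\ldots,Y_r]$ is nonzero and of least total degree. After
multiplying $F$ by a power of $p$, we may assume that every coefficient
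$\sum_h\varphi_hu^h$ of $F$ has $v(\varphi_h)\ge ch\ge\omega(h)$. Let
$\mathcal O$ be the valuation ring. Define polynomials $Q_k\in\mathcal O[X]$,
of degree at most $r$, by
\[
\sum_{i=0}^r\frac{\partial F}{\partial Y_i}(f,\ldots,\theta^rf)\,X^i
=\sum_{k\ge0}Q_k(X)\,u^k.
\]
By the minimality of $F$, some $Q_k$ is nonzero. Let $k_0$ be the least such
index, and let $\lambda$ be the leading coefficient of $Q_{k_0}$. Put
$E:=v(\lambda)+r(r+1)v(p)$. Choose positive integers $T$, $K$, and $N$, in
this order, so that
\begin{equation}
\label{eq:choice}
T>EM,\qquad K\ge k_0,\qquad\omega(K)\ge T+1,\qquad
T\,(N/M-1-K)>EN.
\end{equation}

\emph{Step 1: An approximate recurrence.}
We claim that, for each fixed integer $j$ and all large $n$, the index
$\nu=n+j$ satisfies
\begin{equation}
\label{eq:recurrence}
v\Bigl(\sum_{k=k_0}^{K}Q_k(\nu-k)\,f_{\nu-k}\Bigr)\ge\omega(n)+T.
\end{equation}
The coefficient of $u^\nu$ in $F(f,\ldots,\theta^rf)$ is zero. It is also a
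sum of integer multiples of products $\varphi_hf_{n_1}\cdots f_{n_t}$ with
$h+n_1+\cdots+n_t=\nu$. For $\nu>2K$, at most one of these indices is $\nu-K$
or more. By the product rule, the terms in which some $n_i\ge\nu-K$ add up to
the sum in~\eqref{eq:recurrence}. It remains to bound the other terms.

A term with $h\ge\nu-K$ has valuation at least $c(\nu-K)$, which exceeds
$\omega(n)+T$ for large $n$. In each remaining term, all the indices are below
$\nu-K$. By the concavity of $\omega$, its valuation is at least
\[
\omega(h)+\sum_i\omega(n_i)\ge\omega(\nu-K)+\omega(K).
\]
Since $\omega(\nu-K)-\omega(n)\to0$, this is also at least $\omega(n)+T$ for
large $n$. The claim follows.

\emph{Step 2: A window in which the determinant has small valuation.}
Extend $v$ to a splitting field of $Q_{k_0}$. For each root $\xi$ of
$Q_{k_0}$, choose an integer $j_\xi\in[1,(r+1)N]$ that maximizes
$v(j_\xi-\xi)$. There are at most $r$ roots. So this range contains a set $W$
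of $N$ consecutive integers that includes no $j_\xi$.

For $j\in W$ we have
\[
v(j-j_\xi)\ge\min\{v(j-\xi),v(j_\xi-\xi)\}=v(j-\xi).
\]
For a fixed $\xi$, the numbers $|j-j_\xi|$ with $j\in W$ are distinct positive
integers, none larger than $(r+1)N$. Hence
\[
\sum_{j\in W}v(j-\xi)\le v\bigl(((r+1)N)!\bigr)\le(r+1)N\,v(p).
\]
Let $\mathbf A$ be the matrix with rows and columns indexed by $W$ and with
entries
\[
\mathbf A_{ij}=\begin{cases}
Q_{k_0+i-j}(j)&\text{if }0\le i-j\le K-k_0,\\
0&\text{otherwise.}\end{cases}
\]
It is triangular with diagonal entries $Q_{k_0}(j)$, so
\begin{equation}
\label{eq:upper}
v(\det\mathbf A)\le EN.
\end{equation}

\emph{Step 3: Many approximate solutions.}
For each $x\in\mathcal R\cap W$, choose a large tight
$n\equiv x\pmod{p^T}$, and define a column vector $\mathbf y^{(x)}$ by
\[
y^{(x)}_j:=f_{n+j-x}/f_n,\qquad j\in W.
\]
Then $v(y^{(x)}_j)\ge\omega(n+j-x)-\omega(n)$. The right-hand side exceeds
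$-1$ when $n$ is large, and it is positive when $j>x$. Since $v$ is integer
valued on $\K\setminus\{0\}$, we get
\begin{equation}
\label{eq:triangular}
\mathbf y^{(x)}\in\mathcal O^W,\qquad y^{(x)}_x=1,\qquad
v(y^{(x)}_j)>0\ \text{ for }j>x.
\end{equation}

Let $i\in W$ not be among the first $K$ elements of $W$.
Apply~\eqref{eq:recurrence} with $\nu=n-x+i+k_0$, and divide by $f_n$. This
gives
\[
v\Bigl(\sum_{j=i-K+k_0}^{i}Q_{k_0+i-j}(j+n-x)\,y^{(x)}_j\Bigr)\ge T.
\]
As $p^T$ divides $n-x$, we may replace the argument $j+n-x$ by $j$. Thus all
the entries of $\mathbf A\mathbf y^{(x)}$, except possibly the first $K$, have
valuation at least $T$.

\emph{Step 4: The contradiction.}
Form $\mathbf Y$ from the identity matrix by replacing column $x$ with
$\mathbf y^{(x)}$, for every $x\in\mathcal R\cap W$.
By~\eqref{eq:triangular}, $\mathbf Y$ is triangular with unit diagonal modulo
the maximal ideal of $\mathcal O$. So $v(\det\mathbf Y)=0$.

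The matrix $\mathbf{AY}$ has entries in $\mathcal O$. In at least $N/M-1$ of
its columns, the entries outside the first $K$ rows have valuation at least
$T$. Each term in the expansion of its determinant contains at least $N/M-1-K$
such entries. Therefore
\[
v(\det\mathbf A)=v(\det(\mathbf{AY}))\ge T\,(N/M-1-K).
\]
By~\eqref{eq:choice}, this contradicts~\eqref{eq:upper}.
\end{proof}

For the density $g$, cubic droplets give tight indices at perfect $d$th
powers. These are sparse among the integers, but their $p$-adic closure
contains a whole residue class.

\begin{proposition}
\label{prop:ode}
Let $d\ge2$, and let $s\in\C$ not be an algebraic integer. Then the series
$g(s,z)$ and its derivatives with respect to $z$ are algebraically independent
over the complex linear span of $\Z[[z]]$. In particular, $z\mapsto g(s,z)$
satisfies no ADE.
\end{proposition}

\begin{proof}
The field $\K=\Q(s)$ has an integer-valued valuation $v$ with $v(s)<0$ and
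with $v(p)>0$ for some prime $p$. If $s$ is algebraic, use a prime ideal that
divides its denominator. If $s$ is transcendental, embed $\K$ in $\Q_p$ by
sending $s$ to a transcendental element of negative valuation.

Put $\varepsilon=1/s$ and $f(u)=g(s,\varepsilon^du)$. Then
\[
f_n=\sum_m n\,c(n,m)\,\varepsilon^m,
\]
and the numbers $n\,c(n,m)$ are integers by Proposition~\ref{prop:pressure}.
Lemma~\ref{lem:top}(a) gives
\[
v(f_n)\ge\omega(n):=d\,v(\varepsilon)\,n^{(d-1)/d}.
\]
If $n=\ell^d$ with $\ell$ large, Lemma~\ref{lem:top}(b) shows that the term of
lowest degree in $\varepsilon$ is $\ell^d\varepsilon^{d\ell^{d-1}}$. So
$\ell^d$ is tight for all large $\ell$ that are prime to $p$.

Let $p^e$ be the largest power of $p$ that divides $d$, and let
$\mathcal R=1+p^{2e+1}\Z$. By Hensel's lemma, each $x\in\mathcal R$ is the
$d$th power of a $p$-adic unit. Hence, for every $T$, infinitely many positive
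$\ell$ prime to $p$ satisfy $\ell^d\equiv x\pmod{p^T}$. Thus $f$ meets the
hypotheses of Theorem~\ref{thm:criterion}.

Suppose now that there is a relation of the kind in the statement. Multiplying
by a power of $z$, we can write it in terms of the series $(z\,d/dz)^ig$.
Apply to its Taylor coefficients a $\K$-linear map $\C\to\K$, chosen so that
the relation does not become trivial. As $g(s,z)\in\K[[z]]$, the result is
again a relation, now with coefficients in the $\K$-linear span of $\Z[[z]]$.
The substitution $z=\varepsilon^du$ maps this span into $\mathcal A$, which
contradicts Theorem~\ref{thm:criterion}.
\end{proof}

\begin{theorem}
\label{thm:single}
Let $d\ge2$, $a,b\ge1$, and $q>a+b$, and let $\delta$ be as in
Proposition~\ref{prop:dual}. The function
$\rho\mapsto\capacity_H(\Sys_{q;a,b},\rho)$ satisfies no ADE on any
subinterval of $(0,\delta)$.
\end{theorem}

\begin{proof}
Suppose that it does. Then $\rho$, the capacity, and all its derivatives
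generate a field of finite transcendence degree over $\C$. Adjoin the function
$z(\rho)$ of Proposition~\ref{prop:dual}(a). By~\eqref{eq:dualH}, we have
$dz/d\rho=-z\,\capacity_H''$. The enlarged field is therefore closed under
$d/d\rho$, and hence under $d/dz$. It contains $z$ and $\rho=g(s,z)$, and its
transcendence degree is still finite. So $z\mapsto g(s,z)$ satisfies an ADE on
an interval, and, by analytic continuation, as a power series.

However, $s=(q-a-b)/(q-b)$ is a rational number strictly between $0$ and $1$,
so it is not an algebraic integer. This contradicts
Proposition~\ref{prop:ode}.
\end{proof}

\subsection{The Case of a General Count Constraint}

A function of two variables may satisfy a partial ADE even though its
restrictions to many curves satisfy no ordinary one. To exclude this, we use
the whole series $\kappa(t)$ of Lemma~\ref{lem:top}. The following is proved
in Appendix~\ref{app:pde}.

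\begin{proposition}
\label{prop:pde}
For $d\ge2$, the series $(s\,\partial_s)^i(z\,\partial_z)^lP$, where
$i,l\ge0$, are algebraically independent over $\C(s,z)$. In particular,
$g(s,z)$ satisfies no partial ADE.
\end{proposition}

\begin{theorem}
\label{thm:full}
Let $d\ge2$, $a,b\ge1$, and $q>a+b$. Fix the proportions of the symbols within
each of $L$, $I$, and $H$. As a function of $(\rho_I,\rho_H)$, the capacity
$\capacity(\Sys_{q;a,b},\bp)$ satisfies no partial ADE on any nonempty open
subset of $\mathcal U$.
\end{theorem}

\begin{proof}
With the proportions fixed, $\entropy(\bp)-\entropy(\brho)$ is linear in
$\brho$. By~\eqref{eq:reduce}, it suffices to treat $C$. Suppose that $C$
satisfies an ADE on a disc in $\mathcal U$. Let $\mathcal F_k$ be the field
generated over $\C$ by $\rho_I,\rho_H,s,z$ and the derivatives of $C$ of order
at most $k$.

A standard count~\cite{Kolchin} shows that $\mathcal F_k$ has transcendence
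degree $O(k)$. Indeed, order the multi-indices by total degree and then
lexicographically. Some derivative $\partial^\mu C$ is algebraic over the
field generated by $\rho_I,\rho_H$ and the earlier derivatives.
Differentiating its minimal polynomial shows that the same is true at every
multi-index in $\mu+\N^2$. Only $O(k)$ multi-indices of degree at most $k$ lie
outside this set.

By differentiating the last two equations in~\eqref{eq:dual}, we see that the
Jacobian matrix of $(s,z)$ with respect to $(\rho_I,\rho_H)$ has entries in
$\mathcal F_2$. So does its inverse. Hence $\partial_s$ and $\partial_z$ map
$\mathcal F_k$ into $\mathcal F_{k+1}$ for every $k\ge1$. As
$g=\rho_H\in\mathcal F_1$, all the $\binom{k+2}{2}$ derivatives of $g$ of
order at most $k$ lie in $\mathcal F_{k+1}$. For large $k$ they are
algebraically dependent, contrary to Proposition~\ref{prop:pde}.
\end{proof}

Say that a function of $(\rho_I,\rho_H)$ has a \emph{finite formula} on an
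open set if it is a component of an analytic solution $(h_1,\ldots,h_n)$ of a
system of $n$ equations of the following kind. Each equation is polynomial in
$\rho_I$, $\rho_H$, the $h_i$, and finitely many expressions $\chi(h_i)$,
where each $\chi$ is an arbitrary analytic function of one variable. The
Jacobian determinant of the system with respect to the $h_i$ must be nonzero
at the solution. This notion covers finite nestings of arithmetic operations,
simple roots of polynomials, logarithms, and special functions of one
variable. In particular, it covers the formula of~\cite{KRS} for $d=1$, at
generic points. The argument for the next result goes back to
Ostrowski~\cite{Ost}.

\begin{corollary}
\label{cor:formula}
Under the assumptions of Theorem~\ref{thm:full}, the capacity has no finite
formula on any nonempty open subset of $\mathcal U$.
\end{corollary}

\begin{proof}
By implicit differentiation, all the derivatives of the $h_i$ of order at most
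$k$ lie in the field generated by $\rho_I$, $\rho_H$, the $h_i$, and the
functions $\chi^{(j)}(h_i)$ with $j\le k$. This field has $O(k)$ generators.
For large $k$, the $\binom{k+2}{2}$ derivatives of each $h_i$ are therefore
algebraically dependent. Now apply Theorem~\ref{thm:full}.
\end{proof}

\section{Discussion}
\label{sec:discuss}

The proof of Theorem~\ref{thm:single} has four parts.
\begin{enumerate}
\item Summing out the low and intermediate symbols leaves a lattice gas with a
rational interaction $s$.
\item At a prime that divides the denominator of $s$, this gas is attractive.
After a rescaling, the valuations of its Taylor coefficients are governed by
the surface area of a droplet.
\item Cubes attain the isoperimetric bound, and their volumes are $p$-adically
dense in a residue class.
\item Theorem~\ref{thm:criterion} turns these facts into differential
transcendence.
\end{enumerate}
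The argument breaks down for $d=1$, as it must: an interval has the same
boundary whatever its length.

The last three parts apply to other models. Let $\Phi(J,h)$ be the limit of
$|\Lambda|^{-1}$ times the logarithm of the Ising partition function on cubes
in $\Z^d$. Here a configuration $\sigma\in\{\pm1\}^\Lambda$ has weight
$\exp(J\sum\sigma_x\sigma_y+h\sum\sigma_x)$, with the first sum taken over
nearest-neighbor pairs. In contrast with~\cite{LT1,LT2}, the next result holds
the coupling fixed and varies the field.

\begin{theorem}
\label{thm:ising}
Let $d\ge2$ and $J>0$, and suppose that $e^{4J}$ is not an algebraic integer.
Then $h\mapsto\Phi(J,h)$ satisfies no ADE on any subinterval of $(0,\infty)$.
\end{theorem}

\begin{proof}
Replace $V(A)$ by $e(A)$ in the definitions of $P$ and $g$.
Proposition~\ref{prop:pressure} is unchanged. So is Lemma~\ref{lem:top}, with
the polymers themselves serving as the sets $B_i$ in its proof.
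Proposition~\ref{prop:ode} therefore holds for the new $g$.

Taking $A$ to be the set of negative spins, we get, for large $h$,
\[
\Phi=dJ+h+P(s,z),\qquad s=e^{4J},\qquad z=e^{-2h-4dJ}.
\]
Hence $\partial\Phi/\partial h=1-2g$ and $dz/dh=-2z$. By the Lee--Yang
theorem~\cite{LY}, $\Phi$ is analytic in $h>0$, so an ADE on a subinterval
would persist for large $h$. As in the proof of Theorem~\ref{thm:single}, it
would give an ADE for $z\mapsto g(s,z)$, which is impossible.
\end{proof}

We close with the limits of our results. By analytic continuation,
Theorems~\ref{thm:single} and~\ref{thm:full} hold on any connected open set
that meets the range $0<\rho_H<\delta$ and on which the capacity is analytic.
They say nothing about compositions that are separated from that range by a
phase transition. They also concern functions, and so do not decide whether
any particular value of the capacity is transcendental. Finally, if
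$I=\emptyset$, then $s=0$ and no valuation makes the gas attractive. Whether
the capacity of binary no-$101$ arrays, as a function of the frequency of
ones, satisfies an ADE remains open.

\appendices

\section{Enumeration of Nearly Cubic Sets}
\label{app:cubes}

Fix $d\ge2$ and $j\ge0$. We show that, for large $\ell$, there are exactly
$\kappa_j$ translation classes of sets $B\subset\Z^d$ with $|B|=\ell^d-j$ and
$\beta(B)=d\ell^{d-1}$.\footnote{In the plane, this description is familiar
from the enumeration of polyominoes of minimum perimeter~\cite{Kurz}. A
general stability theorem for the Loomis--Whitney inequality appears
in~\cite{EFKY}. We give a direct proof of what is needed here.} Implied
constants may depend on $d$ and $j$.

The total slack in~\eqref{eq:iso} is
\[
\Delta:=\beta(B)-d|B|^{(d-1)/d}=O(1/\ell).
\]
Once $\Delta<1$, the first inequality in~\eqref{eq:iso} is an equality, as
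both of its sides are integers. So every axis-parallel line meets $B$ in an
interval or not at all. Let $X_i$ be the set of $i$th coordinates of points of
$B$, and let $\Omega=X_1\times\cdots\times X_d$.

\emph{$B$ is close to a cylinder in each direction.}
Fix $i$, and put $\mu=|\pi_iB|$ and $\tau=1/(d-1)$. For $t\in X_i$, let
$n_t\le\mu$ be the size of the slice of $B$ at $x_i=t$. This slice contains at
least $(d-1)n_t^{1-\tau}$ runs. For $d\ge3$ this is~\eqref{eq:iso} in
dimension $d-1$, and for $d=2$ it is obvious. Hence
\[
\beta(B)\ge\mu+(d-1)\sum_tn_t^{1-\tau}.
\]
On the other hand, $d|B|^{(d-1)/d}\le\mu+(d-1)|B|\mu^{-\tau}$ by the AM--GM
inequality. Subtracting, we get
\[
\Delta\ge(d-1)\sum_tn_t^{1-\tau}\bigl(1-(n_t/\mu)^\tau\bigr).
\]
Every term is nonnegative and $n_t\ge1$, so $n_t\ge\mu/2$ for all $t$ when
$\ell$ is large. Using $1-x^\tau\ge\tau(1-x)$ on $[0,1]$, we obtain
$\Delta\ge\frac12\mu^{-\tau}\sum_t(\mu-n_t)$. Since $\mu\le d\ell^{d-1}$, we
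have $\mu^\tau=O(\ell)$, and so
\[
D_i:=|\pi_iB|\,|X_i|-|B|=\sum_t(\mu-n_t)=O(1).
\]

\emph{$B$ is close to $\Omega$.}
Given $x\in B$ and $y\in\Omega\setminus B$, change the coordinates of $x$ to
those of $y$, one at a time. At some step $i$ we move from a point of $B$ to a
point outside $B$, and there are only $D_i$ possibilities for the latter
point. That point is $(y_1,\ldots,y_i,x_{i+1},\ldots,x_d)$. Together with
$(x_1,\ldots,x_i,y_{i+1},\ldots,y_d)\in\Omega$, it determines $(x,y)$. Thus
\[
|B|\,|\Omega\setminus B|\le\bigl(|B|+|\Omega\setminus B|\bigr)\sum_iD_i,
\]
which gives $|\Omega\setminus B|=O(1)$.

\emph{The shape of $\Omega$.}
We have $|X_i|\ge|B|/|\pi_iB|\to\infty$. Hence, for large $\ell$, every
axis-parallel line of $\Omega$ meets $B$, and in each direction some line of
$\Omega$ lies wholly in $B$. It follows that every $X_i$ is an interval and
that $\beta(\Omega)=\beta(B)$. By~\eqref{eq:iso},
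$\ell^d-j\le|\Omega|\le\ell^d$.

For $d=2$, the sides of $\Omega$ are therefore $\ell+k$ and $\ell-k$ for some
$k\in\Z$, and $|\Omega\setminus B|=j-k^2$.

For $d\ge3$, put $r_i=|\Omega|^{1/d}/|X_i|$. Then $\prod_ir_i=1$ and
$\sum_ir_i=\beta(\Omega)|\Omega|^{-(d-1)/d}=d+O(\ell^{-d})$. So
$\sum_i(r_i-1-\ln r_i)=O(\ell^{-d})$, and hence $r_i=1+O(\ell^{-d/2})$. This
gives $|X_i|=\ell+o(1)$. Thus $\Omega$ is a cube of side $\ell$, and
$|\Omega\setminus B|=j$.

\emph{The missing cells.}
Let $y\in\Omega\setminus B$. On each axis-parallel line through $y$, the set
$B$ is an interval, so all the cells on one side of $y$ are missing. At most
$j$ cells are missing in all, and the sides of $\Omega$ exceed $2j$. So the
missing side is the one toward the nearer face. Thus $\Omega\setminus B$ is a
disjoint union of $2^d$ down-sets, possibly empty, one placed at each corner.

Conversely, remove down-sets of the required total size from the corners of
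one of the above boxes. Every line of the box then retains a nonempty
interval, so $\beta$ is unchanged. The resulting set determines the box and
the down-sets. The number of translation classes is therefore $\kappa_j$.

\section{Proof of Proposition~\ref{prop:pde}}
\label{app:pde}

We first show that $\kappa(t)$ is not annihilated by any nonzero linear
differential operator with polynomial coefficients.

A down-set of size $j\ge1$ lies in $[0,j)^d$ and is determined by its maximal
elements. For any integer $T\ge1$, at most $j/T$ of these have $i$th
coordinate $T$ or more, since they end disjoint segments of more than $T$
cells each. So there are at most $dj/T+T^d$ maximal elements. Taking
$T=\lceil j^{1/(d+1)}\rceil$, we see that there are $e^{o(j)}$ down-sets of
size $j$. On the other hand, $\kappa_j$ is at least the number of partitions
of $j$, which grows faster than any polynomial. Hence $\kappa$ has radius of
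convergence $1$ and is not rational.

By the P\'olya--Carlson theorem~\cite{Carlson}, a series with integer
coefficients and radius of convergence $1$ is either rational or has the unit
circle as a natural boundary. So $\kappa$ has a natural boundary. A solution
of a linear differential equation with polynomial coefficients has only
finitely many singular points, and our first assertion follows.

Now substitute $s=1/\varepsilon$ and $z=\varepsilon^du$, where $\varepsilon$
is an indeterminate. This is an isomorphism from $\C[s^{\pm1}][[z]]$ to
$\C[\varepsilon^{\pm1}][[u]]$. It takes $P$ to
\[
f=\sum_mf_m(u)\,\varepsilon^m,\qquad f_m(u)=\sum_nc(n,m)\,u^n,
\]
and $\deg f_m\le\psi(m)$ by Lemma~\ref{lem:top}(a). Writing
$\theta_x=x\,\partial_x$, we have $\theta_z=\theta_u$ and
$\theta_s=d\,\theta_u-\theta_\varepsilon$.

If the proposition fails, there is therefore a nonzero polynomial $G$ in $u$,
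$\varepsilon$, and finitely many variables $Y_{il}$ that vanishes at
$Y_{il}=\theta_u^i\theta_\varepsilon^lf$. We abbreviate this to $G[f]=0$, an
identity in $\C[u][[\varepsilon]]$. Choose $G$ of least total degree in the
$Y_{il}$. The series $(\partial G/\partial Y_{il})[f]$ are then not all zero.
Let $\nu$ be the least of their orders in $\varepsilon$, and let $G_{il}(u)$
be their coefficients of $\varepsilon^\nu$.

For $m\ge\nu+2$, expand $G[f]$ by Taylor's formula about
$f_{<m}:=\sum_{k<m}f_k\varepsilon^k$. The nonlinear terms are
$O(\varepsilon^{2m})$. Comparing coefficients of $\varepsilon^{m+\nu}$ gives
\begin{equation}
\label{eq:linear}
\sum_{i,l}G_{il}(u)\,m^l\,\theta_u^if_m=-[\varepsilon^{m+\nu}]\,G[f_{<m}].
\end{equation}
Each term on the right is a polynomial in $u$ of bounded degree, times a
product of derivatives of $f_{k_1},f_{k_2},\ldots$, where every $k_i\le m-1$
and $\sum_ik_i\le m+\nu$. By the convexity of $\psi$, the right-hand side has
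degree at most $\psi(m-1)+\psi(\nu+1)+\deg_uG$. This falls short of $\psi(m)$
by an amount that tends to infinity with $m$.

Take $m=d\ell^{d-1}$ and $n=\psi(m)=\ell^d$. Put $t=1/u$ and
$D=\max\deg G_{il}$, and multiply~\eqref{eq:linear} by $t^{n+D}$. The
left-hand side becomes $\mathcal L_\ell\bigl(t^nf_m(1/t)\bigr)$, where
\[
\mathcal L_\ell:=\sum_{i,l}t^DG_{il}(1/t)\,m^l\,(n-\theta_t)^i.
\]
These operators lie in a fixed finite-dimensional space $\mathcal V$ of
polynomials in $\theta_t$ with coefficients in $\C[t]$. They are nonzero for
large $\ell$. Indeed, for the largest $i$ such that some $G_{il}\ne0$, the sum
$\sum_lG_{il}m^l$ vanishes for only finitely many $m$.

Fix $k\ge1$. For large $\ell$, Lemma~\ref{lem:top}(b) gives
$t^nf_m(1/t)\equiv\kappa(t)\pmod{t^k}$, and the degree bound then gives
$\mathcal L_\ell\,\kappa\equiv0\pmod{t^k}$. Thus each of the subspaces
\[
\mathcal V_k:=\{\mathcal L\in\mathcal V:\mathcal L\kappa\equiv0\!\!\pmod{t^k}\}
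\]
is nonzero. They form a decreasing sequence in a finite-dimensional space, so
their intersection is nonzero as well. A nonzero operator in this intersection
annihilates $\kappa$, which we have shown to be impossible. \hfill$\square$

\end{document}
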